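\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\mass}{\operatorname{mass}}

\title{An Optimal Quantum-Inspired Classical Algorithm for Principal Component Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of principal component regression under norm-based sampling access. Suppose the retained singular values of the data matrix $X$ are at least a given threshold $\sigma$, the others are at most $(1-\gamma)\sigma$, and $K=\|X\|_F^2/\sigma^2$. We compute a description of the regression coefficients, with error $\epsilon\|y\|/\sigma$, in time $O(K^2/(\gamma^2\epsilon^2))$. The bound does not involve the dimensions, the rank or the spectral norm of $X$, and a lower bound matches it up to a constant factor in all three parameters together. The best earlier bound with the same dependence on $K$ and $\epsilon$ is larger by a factor of $(\|X\|/\sigma)^7\gamma^{-9}$. Thus the known quantum algorithm, whose advantage in the Frobenius norm is quartic, has only a quadratic advantage in the gap.
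\keywords{Principal Component Regression \and Quantum-Inspired Algorithms \and Sampling \and Query Complexity}
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a centered data set $X\in\R^{n\times d}$ by its leading right singular vectors. Write $X=\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\sigma_2\ge\cdots$. Ordinary least squares fits a response $y\in\R^n$ by dividing each component $\langle u_i,y\rangle$ by $\sigma_i$, so it is unstable when some singular values are small. Principal component regression (PCR) avoids this by fitting on the first $k$ components only. Its coefficient vector is
\begin{align}
\beta=\sum_{i\le k}\frac{\langle u_i,y\rangle}{\sigma_i}\,v_i .
\end{align}

Chen, Xu, Baheri, Bi, Mao, Guan and Xu \cite{source} showed that an entry of $\beta$, or a sample from it, can be approximated in time polylogarithmic in $n$, provided the rows and columns of $X$ can be sampled by their squared norms. Their running time contains a factor $d$ and polynomials of high degree; one step costs $\epsilon^{-40}$. Their PCA subroutine also requires a gap after each of the first $k$ singular values.

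We work with the same access to $X$ and assume only the gap that defines $\beta$:
\begin{align}\label{eq:gap}
\sigma_k\ge\sigma,\qquad \sigma_{k+1}\le(1-\gamma)\sigma,\qquad \sigma>0,\quad 0<\gamma\le\tfrac12 .
\end{align}
We put $K=\|X\|_F^2/\sigma^2$ and $\kappa=\|X\|/\sigma$. Errors are measured in units of $\|y\|/\sigma$, which is an upper bound on $\|\beta\|$.

\subsection{Related Work}

Quantum-inspired linear algebra began with Tang \cite{tang}, who built on the sampling method of Frieze, Kannan and Vempala \cite{fkv}. Two general results cover PCR. Chia \textit{et al.} \cite[Section 4.4]{chia} apply a thresholded pseudo-inverse in time $\tilde O(K^3\kappa^{22}/(\gamma^6\epsilon^6))$, with $\epsilon$ in their normalization. Bakshi and Tang \cite{bt} apply a bounded polynomial of degree $D$ in time $\tilde O(D^{11}\|X\|_F^4/(\|X\|^4\epsilon^2))$ after linear-time preprocessing. For PCR one takes $D=\tilde O(\kappa/\gamma)$, which gives
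\[
\tilde O\big(K^2\kappa^7/(\gamma^{11}\epsilon^2)\big).
\]
Stochastic iterations have been analyzed for linear systems and ridge regression \cite{gst,sm,simple}, where there is no spectral cutoff. Individual eigenvectors are treated in \cite{bmr}. When the whole matrix may be read, PCR can be reduced to shifted linear systems without performing PCA \cite{frostig,azl,js}, and we follow that general plan.

A quantum computer implements the thresholded pseudo-inverse with $\tilde O(\sqrt K/\gamma)$ accesses to the data \cite{gslw}. Mande and Shao \cite{ms} proved classical lower bounds that are quadratic in the Frobenius norm. Chakrabarti, Herman, Kim and Ozgul \cite{quartic} recently proved an $\Omega(K^2/\log K)$ bound for sampling from solutions of linear systems and from the top principal component, with conditioning and error held constant. These results leave the dependence on $\gamma$ open. Even a simulation of the quantum algorithm with exactly quartic overhead would cost $K^2/\gamma^4$.

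\subsection{Our Methods and Result}

The algorithm computes no singular vectors. It has three steps:
\begin{enumerate}
\item Write $\beta$ as an average of resolvents $(z-H)^{-1}$ applied to $y$, where $H$ is the symmetric dilation of $X$ and $|z|\approx\sigma$.
\item Estimate each resolvent without bias, by a random recurrence that adds one row or column of $X$ per step.
\item Average the estimates and compress the result to a few rows of $X$.
\end{enumerate}
The new ingredient is the recurrence in step 2. Resolving a gap $\gamma$ takes about $K/\gamma^2$ steps. If each step had to consult all earlier ones, the cost would again be $K^2/\gamma^4$. We build from the Fej\'er kernel a recurrence that has a short memory and still has exactly the required mean. Each of its steps consults only $O(K)$ earlier steps.

The other ingredients are known. Step 1 is the Helffer--Sj\"ostrand formula \cite{hs}. Random stopping goes back to von Neumann and Ulam \cite{fl}. Evolving with one random term per step is the idea of \cite{campbell}, and random compression of iterates appears in \cite{lw,gst,bt}.

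In the statements below, an access to the input has unit cost. With the data structure used in \cite{source}, all times are multiplied by $O(\log nd)$.

\begin{theorem}\label{thm:main}
Suppose we have $SQ(X)$, $SQ(X^T)$ and $Q(y)$, and are given $\epsilon\in(0,1)$ and $\sigma,\gamma$ satisfying \eqref{eq:gap}. There is an algorithm that runs in time
\[
O\Big(\frac{K^2}{\gamma^2\epsilon^2}\Big)
\]
and returns a vector $\hat\alpha$ with at most $S=O(K\log^2(1/\gamma)/\epsilon^2)$ non-zero entries. With probability at least $9/10$, the vector $\hat\beta=X^T\hat\alpha$ has the following properties:
\begin{enumerate}
\item $\|\hat\beta-\beta\|\le\epsilon\|y\|/\sigma$;
\item any entry of $\hat\beta$ can be computed in time $O(S)$;
\item if $\hat\beta\ne0$, a sample from $\hat\beta$ takes expected time $O\big(SK\log^2(1/\gamma)\,\|y\|^2/(\sigma\|\hat\beta\|)^2\big)$.
\end{enumerate}
\end{theorem}

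The cutoff may also be specified by the number of components, as in \cite{source}. This adds a one-time cost that does not depend on $y$ or $\epsilon$ and is still quadratic in $1/\gamma$.

\begin{corollary}\label{cor:k}
Suppose we are given $k$ in place of $\sigma$, with $\sigma_k>0$ and $\sigma_{k+1}\le(1-\gamma)\sigma_k$. Then Theorem~\ref{thm:main} holds with $\sigma=\sigma_k$, after a preliminary step that on success takes time $k^3K^2\gamma^{-2}\operatorname{polylog}(d,K,1/\gamma)$.
\end{corollary}

Part 1 of the next theorem shows that the running time in Theorem~\ref{thm:main} is optimal. Parts 2 and 3 concern the two weaker outputs considered in \cite{source}.

\begin{theorem}\label{thm:lower}
There are constants $K_0,\epsilon_0>0$ such that the following holds for all $K\ge K_0$, $\gamma\le1/2$ and $\epsilon\le\epsilon_0$. Consider inputs satisfying \eqref{eq:gap} with $\|X\|_F^2\le K\sigma^2$. An algorithm that knows $y,k,\sigma,\gamma$ and has $SQ(X)$ and $SQ(X^T)$ needs, in the worst case,
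\begin{enumerate}
\item $\Omega(K^2/(\gamma^2\epsilon^2))$ accesses to output, with probability $9/10$, a vector within $\epsilon\|y\|/\sigma$ of $\beta$, either explicitly or in the form $X^T\hat\alpha$;
\item $\Omega(K^2/(\gamma^2\log K))$ accesses to draw one sample from $\beta$ within total variation distance $1/20$, even if $\|\beta\|=\Omega(\|y\|/\sigma)$;
\item $\Omega(K/(\gamma^2\epsilon^2))$ accesses to estimate one entry of $\beta$ within $\epsilon\|y\|/\sigma$ with probability $9/10$, provided $\epsilon\le1/\log K$.
\end{enumerate}
\end{theorem}

\section{Preliminaries}

We write $w(j)$ for the $j$-th entry of a vector $w$. A sample from $w\neq0$ is an index drawn from $\mathcal D_w(j)=|w(j)|^2/\|w\|^2$. Arithmetic, elementary functions and uniform random numbers have unit cost. All implied constants are absolute.

Let
\[
H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad F=\|H\|_F=\sqrt2\,\|X\|_F,\qquad p_j=\frac{\|h_j\|^2}{F^2},
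\]
where $h_j$ is the $j$-th column of $H$. For $j\le n$, the vector $h_j$ is the $j$-th row of $X$ padded with zeros. For $j>n$ it is a padded column of $X$. If $f$ is odd, and $\chi$ is even with $\chi(0)=0$, then
\begin{align}\label{eq:dilation}
f(H)\binom y0=\binom{0}{\sum_if(\sigma_i)\langle u_i,y\rangle v_i},\qquad
\chi(H)\binom 0w=\binom{0}{\sum_i\chi(\sigma_i)\langle v_i,w\rangle v_i}.
\end{align}

We use four standard facts.
\begin{itemize}
\item \emph{Littlewood's subordination theorem} \cite[Theorem 1.7]{duren}. Let $\psi$ be analytic on an open disc centered at $0$, and let $\phi$ be an analytic map of this disc into itself with $\phi(0)=0$. On every smaller circle centered at $0$, the mean of $|\psi\circ\phi|^2$ is at most the mean of $|\psi|^2$.
\item \emph{The Cauchy--Pompeiu formula.} Write $z=x+\ii\eta$ and $\bar\partial=(\partial_x+\ii\partial_\eta)/2$. If $G\in C^1(\mathbb C)$ and $|\lambda|<R$, then
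\[
G(\lambda)=\frac1{2\pi\ii}\oint_{|z|=R}\frac{G(z)}{z-\lambda}\,dz-\frac1\pi\int_{|z|<R}\frac{\bar\partial G(z)}{z-\lambda}\,dx\,d\eta .
\]
\item The least singular value of a $k\times k$ standard Gaussian matrix is $\Omega(k^{-1/2})$ with probability $0.99$ \cite{edelman}.
\item A real $r\times r$ matrix with independent centered entries of subgaussian norm at most $1$ has norm $O(\sqrt r+t)$ with probability $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{vershynin}.
\end{itemize}

\section{Linear Algebra via Sampling}

\subsection{Data Structure}

Query access $Q(w)$ returns any requested entry of $w$. Sample and query access $SQ(X)$ returns entries, row norms and $\|X\|_F$. It also draws a row with probability proportional to its squared norm, and draws a sample from any given row. Binary trees of partial sums support each operation in time $O(\log nd)$ \cite{tang,source}. From $SQ(X)$ and $SQ(X^T)$ we obtain $SQ(H)$ with constant overhead.

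We store long vectors as \emph{combinations}. A combination of length $N$ is a list of pairs $(c_l,j_l)$ representing $w=\sum_{l=1}^Nc_lh_{j_l}$. Its mass is $\mass(w)=\sum_l|c_l|\,\|h_{j_l}\|$. An entry of $w$ can be computed in time $O(N)$. The next lemma is Maurey's sampling argument \cite{pisier} together with a form of Tang's rejection sampler \cite{tang}.

\begin{lemma}\label{lem:comb}
Let $w$ be a real combination of length $N$ and mass $m>0$.
\begin{enumerate}
\item In time $O(N+S)$ one can draw a combination $w'$ of length $S$ and mass $m$, using only indices that occur in $w$, with $\E\|w'-w\|^2\le m^2/S$.
\item If $w\ne0$, a sample from $w$ takes expected time $O(Nm^2/\|w\|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=m\sum_l\pi_le_l$, where $\pi$ is a probability vector and $e_l=\pm h_{j_l}/\|h_{j_l}\|$. For part 1, build an alias table for $\pi$ and average $S$ independent copies of $me_l$ with $l\sim\pi$. For part 2, draw $l\sim\pi$ and $j\sim\mathcal D_{e_l}$, and accept with probability $w(j)^2/(m^2\sum_l\pi_le_l(j)^2)$. This is at most $1$ by Jensen's inequality. Each trial costs $O(N)$ and returns $j$ with probability $w(j)^2/m^2$. \qed
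\end{proof}

\subsection{Technical Lemmas}

We first estimate a single resolvent. Fix $z=x+\ii\eta$ with $\eta>0$ and $|z|\le2F$, and set
\begin{align}\label{eq:params}
L=\Big\lceil\frac{12800F^2}{|z|\eta}\Big\rceil,\quad
C=\Big\lceil\frac{1600F^2}{|z|^2}\Big\rceil,\quad
\tau=\frac{20}{|z|L},\quad
\delta=\frac{\eta}{4|z|L},\quad \rho=1-\delta .
\end{align}
Here $L$ is the memory length, $C$ is the number of earlier steps consulted, and $\delta$ is the stopping probability. We have $L\ge4$ and
\begin{align}\label{eq:small}
\frac\tau\delta=\frac{80}\eta,\qquad \frac{\tau^2F^2}{\delta}\le\frac18,\qquad \frac{L^2\tau^2F^2}{C}\le\frac14,\qquad \delta L\le\frac14 .
\end{align}

The weights of the recurrence are the coefficients of the following polynomial.

\begin{lemma}\label{lem:kernel}
In time $O(L)$ one can compute $a(\zeta)=\sum_{t=1}^La_t\zeta^t$ such that
\[
|a_t|\le\tau,\qquad a(\rho)=1/z,\qquad \im a(\zeta)\le\tau/2\quad\text{for }|\zeta|\le1 .
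\]
\end{lemma}

\begin{proof}
Let $\Phi(\zeta)=\sum_{t=1}^L(1-t/L)\zeta^t$. On the unit circle, $1+2\re\Phi(\zeta)$ is the Fej\'er kernel $L^{-1}|\sum_{t=0}^{L-1}\zeta^t|^2$. Hence $\re\Phi\ge-1/2$ on the closed unit disc.

Suppose $x\ge0$, and let $q=e^{2\pi\ii/L}$. Direct summation gives
\[
\Phi(1)=\frac{L-1}2\ge\frac{3L}8,\qquad \Phi(q)=\frac q{1-q}=-\frac12+\frac\ii2\cot\frac\pi L ,
\]
and $\cot(\pi/L)\ge L/4$. On the disc, $|\Phi'|\le\sum_tt(1-t/L)\le L^2/6$. Multiplying the argument by $\rho$ therefore changes $\Phi$ by at most $\delta L^2/6=\eta L/(24|z|)\le L/24$. Thus
\[
\Phi(\rho)\ge\frac L3,\qquad \im\Phi(\rho q)\ge\frac L{12},\qquad -\frac12\le\re\Phi(\rho q)\le\frac{\eta L}{24|z|}.
\]
Define
\[
\alpha_1=\frac{x}{|z|^2\im\Phi(\rho q)},\qquad \alpha_0=\frac{\eta/|z|^2-\alpha_1\re\Phi(\rho q)}{\Phi(\rho)} .
\]
Then $0\le\alpha_1\le12/(|z|L)$, so $-3/(2|z|)\le\alpha_1\re\Phi(\rho q)\le\eta/(2|z|^2)$. It follows that $0\le\alpha_0\le7.5/(|z|L)$, and so $\alpha_0+\alpha_1\le\tau$. Take
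\[
a(\zeta)=-\ii\big(\alpha_0\Phi(\zeta)+\alpha_1\Phi(q\zeta)\big).
\]
Both inequalities in the lemma follow, and $a(\rho)=-\ii(\eta+\ii x)/|z|^2=1/z$. If $x<0$, use $\bar q$ in place of $q$. This changes the sign of $\im\Phi(\rho q)$ and keeps $\alpha_1\ge0$. \qed
\end{proof}

Define matrices $R_t$ by the formal power series
\begin{align}\label{eq:R}
\sum_{t\ge1}R_t\zeta^t=a(\zeta)\big(I-a(\zeta)H\big)^{-1}.
\end{align}
The matrix $R_t$ will describe the effect of a perturbation after $t$ steps. The next lemma bounds the total effect.

\begin{lemma}\label{lem:energy}
We have $\sum_t\rho^tR_t=(z-H)^{-1}$. For every vector $w$,
\[
\sum_t\rho^t\|R_tw\|^2\le\frac{2\tau^2}\delta\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Diagonalizing $H$, we may replace it by a real number $\lambda$ with $|\lambda|\le F$. Put $\phi=a/(a-\ii\tau)$. Since $\im a\le\tau/2$, the function $\phi$ is analytic on the unit disc with $|\phi|\le1$. Also $\phi(0)=0$, so $|\phi(\zeta)|\le|\zeta|$ by the Schwarz lemma. Substituting $a=-\ii\tau\phi/(1-\phi)$ gives
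\[
\frac{a}{1-\lambda a}=\psi\circ\phi,\qquad \psi(\zeta)=\frac{-\ii\tau\zeta}{1-\mu\zeta},\qquad \mu=1-\ii\tau\lambda .
\]
The function $\psi$ is analytic on the disc $|\zeta|<1/|\mu|$, which $\phi$ maps into itself. By \eqref{eq:small}, $\rho|\mu|^2\le(1-\delta)(1+\delta/8)\le1-\delta/2$. So this disc contains the circle of radius $\sqrt\rho$.

In particular, \eqref{eq:R} converges at $\zeta=\rho$, where its value is $z^{-1}/(1-\lambda/z)=1/(z-\lambda)$. Littlewood's theorem and Parseval's identity on the circle of radius $\sqrt\rho$ give
\[
\sum_t\rho^t|R_t|^2\le\tau^2\sum_{t\ge1}\rho^t|\mu|^{2t-2}\le\frac{2\tau^2}{\delta}. \tag*{\qed}
\]
\end{proof}

Algorithm~\ref{alg:res} is the random recurrence. We use the conventions $a_t=0$ for $t>L$, $g_t=0$ for $t\le0$, and $w_0=0$. Each $g_t$ is stored as one index and one coefficient. If $\im z<0$, we use the parameters of $\bar z$ and conjugate the weights $a_t$; Lemma~\ref{lem:energy} then holds for $z$ by conjugation.

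\begin{algorithm}
\caption{Resolvent Estimator}\label{alg:res}
\KwIn{$SQ(H)$, $Q(b)$, a non-real $z$ with $|z|\le2F$}
\KwOut{a combination $Y_z$ of length at most $C$}
Draw $T\ge0$ with $\Pr[T=t]=\delta\rho^t$\\
\For{$t=1,\dots,T$}{
Draw $\ell_1,\dots,\ell_C$ independently and uniformly from $\{1,\dots,L\}$\\
Form the combination $w_t=\frac LC\sum_{c=1}^Ca_{\ell_c}\,g_{t-\ell_c}$\\
Draw $j\sim p$ and set $g_t=\big(a_tb(j)+w_t(j)\big)\,h_j/p_j$
}
Output $Y_z=w_T/\delta$
\end{algorithm}

\begin{lemma}\label{lem:res}
Let $\eta=\im z$. The output of Algorithm~\ref{alg:res} satisfies
\[
\E Y_z=(z-H)^{-1}b-\frac bz,\qquad
\E\|Y_z\|^2=O\Big(\frac{\|b\|^2}{\eta^2}\Big),\qquad
\E\mass(Y_z)=O\Big(\frac{F\|b\|}{|z||\eta|}\Big).
\]
The expected time is $O(F^4/(|z|^2\eta^2))$. For fixed random choices, $Y_z$ is a linear function of at most $L$ entries of $b$, whose positions do not depend on $b$.
\end{lemma}

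\begin{proof}
Since $T$ is independent of the other choices, we may let the loop run forever and read off step $T$. Define
\[
s_t=a_tb+w_t,\qquad \bar s_t=a_tb+\sum_{\ell=1}^La_\ell\,g_{t-\ell}.
\]
Given the first $t-1$ steps, $s_t$ has mean $\bar s_t$. As $w_t$ is an average of $C$ independent terms,
\begin{align}\label{eq:sub}
\E\|s_t\|^2\le\E\|\bar s_t\|^2+\frac{L\tau^2}C\sum_{\ell=1}^L\E\|g_{t-\ell}\|^2 .
\end{align}
Given also $s_t$, the vector $g_t$ has mean $\sum_js_t(j)h_j=Hs_t$ and second moment
\begin{align}\label{eq:atom}
\sum_{j:\,p_j>0}|s_t(j)|^2\|h_j\|^2/p_j\le F^2\|s_t\|^2 .
\end{align}
Hence $\xi_t=g_t-H\bar s_t$ is a martingale difference sequence, with $\E\|\xi_t\|^2\le\E\|g_t\|^2$.

In terms of generating functions, the definition of $\bar s_t$ reads $\bar s(\zeta)=a(\zeta)\big(b+H\bar s(\zeta)+\xi(\zeta)\big)$. By \eqref{eq:R},
\begin{align}\label{eq:expand}
\bar s_t=R_tb+\sum_{t'=1}^{t-1}R_{t-t'}\,\xi_{t'} .
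\end{align}
The terms on the right are orthogonal in expectation. Fix an integer $N$ and consider the finite sums
\[
U=\sum_{t=1}^N\rho^t\,\E\|s_t\|^2,\qquad G=\sum_{t=1}^N\rho^t\,\E\|g_t\|^2 .
\]
Lemma~\ref{lem:energy}, applied to $b$ and to each $\xi_{t'}$ in \eqref{eq:expand}, gives
\[
\sum_{t=1}^N\rho^t\,\E\|\bar s_t\|^2\le\frac{2\tau^2}\delta\big(\|b\|^2+G\big).
\]
By \eqref{eq:atom}, $G\le F^2U$. Together with \eqref{eq:sub} and \eqref{eq:small}, this yields
\[
U\le\frac{2\tau^2}\delta\|b\|^2+\Big(\frac{2\tau^2}\delta+\frac{L^2\tau^2}C\Big)F^2U\le\frac{2\tau^2}\delta\|b\|^2+\frac U2 .
\]
Thus $U\le4\tau^2\|b\|^2/\delta$ for every $N$. From now on we take $N=\infty$.

Since $w_t=s_t-a_tb$ and $L\le1/\delta$,
\[
\E\|Y_z\|^2=\frac1\delta\sum_t\rho^t\,\E\|w_t\|^2\le\frac2\delta\big(U+L\tau^2\|b\|^2\big)\le\frac{10\tau^2}{\delta^2}\|b\|^2=O\Big(\frac{\|b\|^2}{\eta^2}\Big).
\]
By \eqref{eq:expand} and Lemmas~\ref{lem:kernel} and~\ref{lem:energy},
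\[
\E Y_z=\sum_t\rho^t(R_tb-a_tb)=(z-H)^{-1}b-b/z .
\]
The mass of $Y_z$ is at most $L\tau/\delta$ times the average of the norms $\|g_{T-\ell_c}\|$, so
\[
\E\mass(Y_z)^2\le\frac{L^2\tau^2}{\delta^2}\sum_t\delta\rho^t\,\frac1L\sum_{\ell=1}^L\E\|g_{t-\ell}\|^2\le\frac{L^2\tau^2}\delta\,G=O\Big(\frac{F^2\|b\|^2}{|z|^2\eta^2}\Big).
\]
Each step costs $O(C)$, and both $L$ and $\E T$ are at most $1/\delta=O(F^2/\eta^2)$. This gives the running time. Finally, no random choice depends on $b$, all updates are linear, and $b$ is read only when $t\le L$. \qed
\end{proof}

We now pass from resolvents to a spectral cutoff. Let $\vartheta(t)=35t^4-84t^5+70t^6-20t^7$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is non-decreasing and $C^3$. Put
\[
\Delta=\gamma\sigma,\qquad \chi(\lambda)=\vartheta\Big(\frac{|\lambda|-\sigma+\Delta}\Delta\Big),\qquad f(\lambda)=\frac{\chi(\lambda)}\lambda,\qquad f(0)=0 .
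\]
Then $\chi$ vanishes for $|\lambda|\le\sigma-\Delta$ and equals $1$ for $|\lambda|\ge\sigma$. Its derivatives satisfy $\chi^{(j)}=O(\Delta^{-j})$ for $j\le3$.

\begin{lemma}\label{lem:filter}
Let $0<\sigma\le\|X\|_F$ and $0<\gamma\le1/2$; no gap is assumed. There are random real linear maps $\mathcal F$ and $\mathcal P$ such that, for every real $b$,
\begin{align*}
\E\,\mathcal Fb&=f(H)b,& \E\|\mathcal Fb\|^2&=O\big(\|b\|^2/(\gamma\sigma^2)\big),\\
\E\,\mathcal Pb&=\chi(H)b,& \E\|\mathcal Pb\|^2&=O\big(\|b\|^2/\gamma\big),
\end{align*}
and $\E\mass(\mathcal Fb)=O(\sqrt K\log(1/\gamma)\|b\|/\sigma)$. Each map returns a combination of length $O(K)$ in expected time $O(K^2/\gamma)$. It reads $O(K\log(1/\gamma))$ entries of $b$ in expectation, at positions that do not depend on $b$.
\end{lemma}

\begin{proof}
Let $\varphi(\eta)=\vartheta(2-2|\eta|/\Delta)$, which is $1$ for $|\eta|\le\Delta/2$ and $0$ for $|\eta|\ge\Delta$. Extend $\chi$ to $z=x+\ii\eta$ by
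\[
\tilde\chi(z)=\varphi(\eta)\Big(\chi(x)+\ii\eta\chi'(x)-\frac{\eta^2}2\chi''(x)\Big)+\big(1-\varphi(\eta)\big)\chi(|z|).
\]
This is a $C^1$ function with gradient $O(1/\Delta)$. It is $0$ for $|z|\le\sigma-\Delta$ and $1$ for $|z|\ge\sigma+\Delta$. So $\bar\partial\tilde\chi$ is supported on the annulus $\mathcal A$ between these two circles, whose area is $4\pi\sigma\Delta$. For $|\eta|\le\Delta/2$, differentiation gives $\bar\partial\tilde\chi=-\eta^2\chi'''(x)/4$. Therefore
\[
|\bar\partial\tilde\chi(z)|=O\big(\omega(z)/\Delta\big),\qquad \omega(z)=\min(1,\eta^2/\Delta^2).
\]
Apply the Cauchy--Pompeiu formula to $\tilde\chi(z)/z$ on a large disc. The boundary term is a multiple of $\oint dz/(z(z-\lambda))=0$. Subtracting the same identity at $\lambda=0$, we get, for real $\lambda$,
\begin{align}\label{eq:hs}
f(\lambda)=-\frac1\pi\int_{\mathcal A}\frac{\bar\partial\tilde\chi(z)}z\Big(\frac1{z-\lambda}-\frac1z\Big)\,dx\,d\eta .
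\end{align}

Draw $z$ uniformly from $\mathcal A$, so that $\sigma/2\le|z|\le3\sigma/2\le2F$. With probability $1-\omega(z)$ return $0$. Otherwise run Algorithm~\ref{alg:res} and return
\[
\mathcal Fb=\re\big(c(z)Y_z\big),\qquad \mathcal Pb=\re\big(z\,c(z)Y_z\big),\qquad c(z)=-\frac{4\sigma\Delta\,\bar\partial\tilde\chi(z)}{z\,\omega(z)}=O(1).
\]
Real parts are taken coefficient by coefficient, which increases neither norm nor mass.

The density of $\eta$ is $O(1/\sigma)$ on $[-\sigma/4,\sigma/4]$, because the horizontal sections of $\mathcal A$ have length $O(\Delta)$ there. Hence
\[
\E\frac{\omega(z)}{\eta^2}=O\Big(\frac1{\gamma\sigma^2}\Big),\qquad \E\frac{\omega(z)}{|\eta|}=O\Big(\frac{\log(1/\gamma)}\sigma\Big).
\]
By Lemma~\ref{lem:res}, the first estimate gives the second moments and the running time. The second gives the mass and the number of entries read. The mean of $\mathcal Fb$ is $f(H)b$ by Lemma~\ref{lem:res} and \eqref{eq:hs}. The bracket in \eqref{eq:hs} equals $\lambda/(z(z-\lambda))$, so multiplying it by $z$ turns it into $\lambda/(z-\lambda)$. By the Cauchy--Pompeiu identity before the subtraction, the integral then equals $\lambda f(\lambda)=\chi(\lambda)$. This gives the mean of $\mathcal Pb$. \qed
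\end{proof}

The last lemma is needed only when the cutoff is specified by $k$.

\begin{lemma}\label{lem:test}
Given $k\le d$, $0<\sigma\le\|X\|_F$ and $0<\gamma\le1/2$, there is a test that accepts if $\sigma_k\ge\sigma$ and rejects if $\sigma_k\le(1-\gamma)\sigma$, in each case with probability at least $2/3$. It takes time $k^3K^2\gamma^{-2}\operatorname{polylog}(d,1/\gamma)$.
\end{lemma}

\begin{proof}
The test is a noisy block power method for $P=\sum_i\chi(\sigma_i)v_iv_i^T$. Let $m$ be a sufficiently large integer of order $\log(2d)$, and let $\epsilon_1^2=c/(km^3)$ for a small constant $c$. Average $M=O(1/(\gamma\epsilon_1^2))$ copies of $\mathcal P$, and restrict input and output to the last $d$ coordinates. In this way draw independent linear maps $G_1,\dots,G_{m+1}$ on $\R^d$ with
\[
\E G_l=P,\qquad \E\|(G_l-P)w\|^2\le\epsilon_1^2\|w\|^2\quad\text{for all }w .
\]
Let $W_0$ be an independent $d\times k$ standard Gaussian matrix, whose entries are generated and stored when first requested. Put $W_l=G_lW_{l-1}$. Let $B$ consist of those rows of $W_m$ that $G_{m+1}$ reads. Accept if $B^TB\succ(10d\,2^{-m})^2I$.

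Each column of $W_l$, for $l\ge1$, is a combination of length $O(MK)$. The next map reads $O(MK\log(1/\gamma))$ of its entries in expectation. The expected time is therefore $kM^2K^2\operatorname{polylog}(d,1/\gamma)$, including a Cholesky test of the acceptance condition. We abort at $100$ times this bound.

\emph{Suppose $\sigma_k\ge\sigma$.} Then $V=(v_1,\dots,v_k)$ satisfies $PV=V$. Let $G=G_{m+1}\cdots G_1$. We have $\E\,GV=V$ and $\E\|G_lw\|^2\le(1+\epsilon_1^2)\|w\|^2$, so
\[
\E\|GV-V\|_F^2\le k\big((1+\epsilon_1^2)^{m+1}-1\big)=O(c).
\]
With probability $0.99$, the $k$-th singular value of $V^TG$ is therefore at least $1/2$. By rotation invariance of $W_0$ and the Gaussian bound of Section 2, the least singular value of $V^TGW_0$ is then $\Omega(k^{-1/2})$ with probability $0.99$. The same follows for $W_{m+1}$. Moreover $\E\|G_{m+1}\|_F^2\le2d$, and $\|W_{m+1}e\|\le\|G_{m+1}\|\|Be\|$ for all $e\in\R^k$. So with probability $0.97$ the least singular value of $B$ is $\Omega(1/d)$, and the test accepts by the choice of $m$.

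\emph{Suppose $\sigma_k\le(1-\gamma)\sigma$.} Then $\operatorname{rank}P<k$. Let $\delta_1=1/(72m)$. Apply Markov's inequality to the total squared error of $G_l$ on an orthonormal basis of the range of $W_{l-1}$. For small $c$, with probability $0.98$ we have $\|W_0\|\le10d$ and
\[
\|(G_l-P)W_{l-1}e\|\le\delta_1\|W_{l-1}e\|\qquad\text{for all }l\le m\text{ and }e\in\R^k .
\]
Choose a unit vector $e$ with $PW_me=0$, and put $w_l=W_le$. If $w_m=0$, the test rejects. Otherwise all of $w_0,\dots,w_m$ are non-zero, and we let $r_l=\|Pw_l\|/\|w_l\|$. The Cauchy--Schwarz inequality gives $\|P^2w_l\|\ge r_l^2\|w_l\|$. Hence, whenever $r_l\ge1/8$,
\[
r_{l+1}\ge\frac{r_l^2-\delta_1}{r_l+\delta_1}\ge r_l-9\delta_1 .
\]
If some $r_l$ were at least $1/4$, we would get $r_m\ge1/8$, whereas $r_m=0$. Thus $\|w_{l+1}\|\le(1/4+\delta_1)\|w_l\|\le\|w_l\|/2$ for all $l<m$. So $\|Be\|\le10d\,2^{-m}$, and the test rejects. \qed
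\end{proof}

\section{Main Algorithm}

Algorithm~\ref{alg:main} averages the estimator of Lemma~\ref{lem:filter}. The constants in $M$ and $S$ are chosen in the proof.

\begin{algorithm}
\caption{PCR by Random Resolvents}\label{alg:main}
\KwIn{$SQ(X)$, $SQ(X^T)$, $Q(y)$, and parameters $\sigma,\gamma,\epsilon$}
\KwOut{a sparse vector $\hat\alpha$ describing $\hat\beta=X^T\hat\alpha$}
Let $b=\binom y0$, $M=\Theta(1/(\gamma\epsilon^2))$ and $S=\Theta(K\log^2(1/\gamma)/\epsilon^2)$\\
Let $w$ be the average of $M$ independent copies of $\mathcal Fb$\\
Delete from $w$ all terms $c\,h_j$ with $j>n$\\
Compress the remaining combination to length $S$ by Lemma~\ref{lem:comb}\\
Output its coefficients as $\hat\alpha$
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
We first bound the error. By \eqref{eq:gap} and \eqref{eq:dilation}, $f(H)b=\binom0\beta$. Lemma~\ref{lem:filter} shows that after step 2,
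\[
\E\Big\|w-\binom0\beta\Big\|^2=O\Big(\frac{\|y\|^2}{M\gamma\sigma^2}\Big),\qquad
\E\mass(w)=O\Big(\frac{\sqrt K\log(1/\gamma)\|y\|}\sigma\Big).
\]
Choose the constant in $M$ large enough. By Markov's inequality, with probability $0.98$ the error is at most $\epsilon\|y\|/(2\sigma)$ and the mass is $O(\sqrt K\log(1/\gamma)\|y\|/\sigma)$.

Step 3 is the orthogonal projection onto the last $d$ coordinates. It increases neither the error nor the mass, and it leaves a combination of rows of $X$. (If its mass is zero, we output $0$.) By Lemma~\ref{lem:comb}, step 4 adds a mean square error of $O(K\log^2(1/\gamma)\|y\|^2/(S\sigma^2))$. For a large enough constant in $S$, the added error is at most $\epsilon\|y\|/(2\sigma)$ with probability $0.99$. This proves property 1.

We now bound the running time. Step 2 takes expected time
\[
O(MK^2/\gamma)=O\big(K^2/(\gamma^2\epsilon^2)\big).
\]
We abort at $100$ times this bound, which adds $0.01$ to the failure probability. Steps 3--5 take time $O(MK+S)$, which is within the same bound. The total failure probability is at most $0.04$. Property 2 holds because the output has length $S$. Property 3 follows from part 2 of Lemma~\ref{lem:comb}, since compression preserves mass. \qed
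\end{proof}

\begin{proof}[of Corollary~\ref{cor:k}]
Use Lemma~\ref{lem:test} with gap parameter $\gamma/4$ and a varying threshold $\theta$. Decide the $j$-th test by the majority of $O(\log(j+1))$ repetitions, so that all tests are correct with probability $0.99$. Acceptance then implies $\sigma_k>(1-\gamma/4)\theta$, and rejection implies $\sigma_k<\theta$.

Start from $\theta=\|X\|_F$, which is an upper bound on $\sigma_k$, and halve $\theta$ until the test accepts. Then bisect until an accepted value $\theta$ is within a factor $1+\gamma/4$ of a known upper bound on $\sigma_k$. This takes $O(\log(K/\gamma))$ tests, all at thresholds of at least $\sigma_k/2$. The number $\sigma'=(1-\gamma/4)\theta$ satisfies $(1-\gamma/2)\sigma_k\le\sigma'\le\sigma_k$. Hence
\[
\sigma_{k+1}\le(1-\gamma/2)^2\sigma_k\le(1-\gamma/2)\sigma' .
\]
Run Algorithm~\ref{alg:main} with parameters $\sigma'$, $\gamma/2$ and $\epsilon/2$. The total failure probability is at most $0.05$. \qed
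\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses \eqref{eq:gap} only to identify $f(H)b$ with $\beta$. Without a gap, the same algorithm approximates the smoothly thresholded solution $\sum_i\chi(\sigma_i)\sigma_i^{-1}\langle u_i,y\rangle v_i$. Likewise, averaging copies of $\mathcal P$ projects a vector $w$ onto the principal components, with error $\epsilon\|w\|$, in time $O(K^2/(\gamma^2\epsilon^2))$.
\end{remark}

\section{Lower Bounds}

The hard inputs have two groups of singular values, one on each side of the gap, joined by a weak random coupling. Each entry of the coupling is an average of many hidden signs. As in \cite{quartic}, all magnitudes are fixed in advance, so sampling reveals nothing. The Hadamard rotation and the martingale bound used for part 2 are also taken from \cite{quartic}. The dependence on $\gamma$ and $\epsilon$ comes from the circulant construction below.

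\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{The inputs.} For parts 1 and 2, let $r$ be the power of two in $(K/8,K/4]$. For part 3, let $r=1$. Put
\[
s=1-\gamma,\qquad m=\Big\lfloor\frac K{4r(40\gamma\epsilon)^2}\Big\rfloor,\qquad \nu=\frac{\sqrt K}{2r},\qquad w_0=\nu\sqrt{\frac rm}.
\]
For small $\epsilon_0$ we have $m\ge1$ and $40\gamma\epsilon\le w_0\le60\gamma\epsilon$. Draw
\[
B=r^2m=\Theta\big(rK/(\gamma^2\epsilon^2)\big)
\]
independent uniform signs, grouped into strings $x_{ij}\in\{\pm1\}^m$ for $i,j\le r$. Let $N$ be the $r\times r$ block matrix whose $(i,j)$ block is the $m\times m$ circulant with first row $(\nu/m)x_{ij}$. Let $E=I_r\otimes\mathbf 1_m/\sqrt m$ and $e=\mathbf 1_r/\sqrt r$. Let $Q$ be the symmetric orthogonal Hadamard matrix of order $r$, with entries $\pm r^{-1/2}$. Define
\[
X=\begin{pmatrix}sE^T&0\\N&EQ\end{pmatrix},\qquad y=\binom e0,\qquad \sigma=1,\qquad k=r .
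\]
Then $\|y\|=1$ and $\|X\|_F^2\le2r+K/4\le K$. Norms and sampling distributions do not depend on the signs, and an entry query reveals at most one sign.

\emph{The spectrum.} The discrete Fourier transform turns $N$ into a direct sum of $m$ matrices of order $r$. Each has independent entries, whose real and imaginary parts are centered with subgaussian norm $O(\nu/\sqrt m)$. The one at frequency zero is
\[
W(i,j)=\frac\nu m\sum_tx_{ij}(t).
\]
By the norm bound of Section 2 and a union bound, with probability $0.99$,
\begin{align}\label{eq:good}
\|W\|=O(w_0),\qquad \|N\|=O\Big(w_0\sqrt{1+r^{-1}\log m}\Big)\le\tfrac12 .
\end{align}
The last inequality holds for small $\epsilon_0$, because $m=K/(4rw_0^2)$ and either $K/r<8$ or $\epsilon\log K\le1$.

Circulants have constant row and column sums, so $NE=EW$ and $E^TN=WE^T$. Thus $X$ maps $(Ea,Qc)$ to $(sa,E(Wa+c))$. Up to orthogonal changes of basis, $X$ is therefore the direct sum of $\left(\begin{smallmatrix}sI&0\\W&I\end{smallmatrix}\right)$ and a restriction of $N$. The singular value decomposition of $W$ splits the first summand into blocks $\left(\begin{smallmatrix}s&0\\w&1\end{smallmatrix}\right)$ with $0\le w\le\|W\|$. Each block has norm at least $1$ and determinant $s$, so its smaller singular value is at most $s$. Hence \eqref{eq:good} implies \eqref{eq:gap}.

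\emph{The solution.} Assume \eqref{eq:good}. The Gram matrix of one block is $A=\left(\begin{smallmatrix}s^2+w^2&w\\w&1\end{smallmatrix}\right)$. Its eigenvalues $\lambda_\pm$ satisfy
\[
\lambda_+-\lambda_-=\sqrt{(1-s^2)^2+2w^2(1+s^2)+w^4}=1-s^2+O(w^2/\gamma),
\]
and so $\lambda_+=1+O(w^2/\gamma)$. For the response $(1,0)$, the PCR solution of this block is
\[
\frac{A-\lambda_-I}{\lambda_+(\lambda_+-\lambda_-)}\binom s0
=\frac{s}{\lambda_+(\lambda_+-\lambda_-)}\binom{\lambda_+-1}{w}
=\binom0{sw/(1-s^2)}+O\Big(\frac{w^2}{\gamma^2}\Big),
\]
where we used $w=O(\gamma\epsilon)$. Reassembling the blocks gives, with the error measured in Euclidean norm,
\begin{align}\label{eq:beta}
\beta=\frac s{1-s^2}\binom0{QWe}+O(\epsilon^2).
\end{align}

\emph{Parts 1 and 3.} The last $r$ columns of $X$ are known. In both parts, the output therefore yields an estimate of the last $r$ entries of $\beta$ with no further access. Suppose this estimate has error at most $\epsilon$ and \eqref{eq:good} holds. Since $(1-s^2)/s\le4\gamma$, equation \eqref{eq:beta} turns it into an estimate of $We$ with error at most $8\gamma\epsilon\le w_0/5$, for small $\epsilon_0$.

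Suppose that at most $B/2$ signs are read. Condition on the algorithm's random choices and on the answers it receives. The unread signs remain independent and uniform, and each contributes to $We$ a vector of squared norm $w_0^2/B$. The error $D$ of the estimate of $We$ is thus a fixed vector plus a sum of fixed vectors with independent signs. Consequently $\E\|D\|^2\ge w_0^2/2$, and expanding the fourth power gives $\E\|D\|^4\le3(\E\|D\|^2)^2$. By the Paley--Zygmund inequality,
\[
\Pr\big[\|D\|^2>w_0^2/20\big]\ge0.9^2/3=0.27 .
\]
So with probability at least $0.26$ the input satisfies \eqref{eq:gap} and the algorithm fails. More than $B/2$ accesses are therefore necessary.

\emph{Part 2.} Fix $\epsilon$ in the construction to be a small constant, and let $Z=\sqrt r\,QWe/w_0$. Every entry of $Z$ is a sum of all $B$ signs with weights $\pm B^{-1/2}$. The number $\|Z\|^2/r=\|We\|^2/w_0^2$ is an average of $r$ independent variables with mean $1$ and variance at most $2$. For large $K_0$, with probability $0.98$ both \eqref{eq:good} and $\|Z\|^2\ge0.99r$ hold.

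Identify the last $r$ coordinates with the indices of $Z$, and call such a coordinate $j$ \emph{large} if $|Z(j)|>1/2$. On the event above, $\mathcal D_Z$ gives mass at least $1-1/3.96$ to the large coordinates. The main term of \eqref{eq:beta} has norm $\Theta(\epsilon)$, so $\|\beta\|=\Omega(1)$ and $\mathcal D_\beta$ is within $O(\epsilon)$ of $\mathcal D_Z$ in total variation. For small $\epsilon$, the distribution $\mathcal D_\beta$ thus gives mass at least $0.74$ to the large coordinates. A correct sampler returns a large coordinate with probability at least $0.98\,(0.74-0.05)>0.67$.

Now suppose the sampler reads at most $cB/\log K$ signs. For each $j$, the contribution to $Z(j)$ of the signs read so far is a martingale with increments at most $B^{-1/2}$. For small $c$, Azuma's inequality and a union bound show that all $r$ contributions end at most $0.01$ in absolute value, with probability $0.99$. Condition on the whole run, including the output $j$. By the Berry--Esseen theorem, for large $K_0$ the unread part of $Z(j)$ exceeds $0.49$ in absolute value with probability at most $0.63$. So the output is large with probability at most $0.64$, a contradiction. \qed
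\end{proof}

The lower bounds also hold for centered data, as assumed in \cite{source}. Replacing $X$ and $y$ by $2^{-1/2}\binom X{-X}$ and $2^{-1/2}\binom y{-y}$ changes neither $\beta$ nor the parameters.

\section{Conclusion}

For a given threshold, computing the PCR coefficients from row and column sampling access costs $\Theta(K^2/(\gamma^2\epsilon^2))$, in time and in accesses to the input. For one sample at small constant error, when $\|\beta\|=\Omega(\|y\|/\sigma)$, the cost is $K^2/\gamma^2$ up to a factor $\log K$. The quantum bound $\tilde O(\sqrt K/\gamma)$ therefore improves on the best classical cost quartically in the Frobenius norm and quadratically in the gap.

Two questions remain open here. For a single entry, our upper and lower bounds differ by a factor $K$. When only $k$ is given, we do not know whether the factor $k^3$ in the cost of locating the threshold can be removed.

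\begin{thebibliography}{99}
\bibitem{azl} Allen-Zhu, Z., Li, Y.: Faster principal component regression and stable matrix Chebyshev approximation. ICML (2017)
\bibitem{bt} Bakshi, A., Tang, E.: An improved classical singular value transformation for quantum machine learning. SODA (2024). arXiv:2303.01492
\bibitem{bmr} Bhattacharjee, R., Musco, C., Rutkowski, D.: Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840 (2026)
\bibitem{campbell} Campbell, E.: Random compiler for fast Hamiltonian simulation. Phys. Rev. Lett. 123, 070503 (2019)
\bibitem{quartic} Chakrabarti, S., Herman, D., Kim, J.L., Ozgul, G.: The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069 (2026)
\bibitem{source} Chen, D., Xu, Y., Baheri, B., Bi, C., Mao, Y., Guan, Q., Xu, S.: Quantum-inspired classical algorithm for principal component regression. arXiv:2010.08626 (2020)
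\bibitem{simple} Chen, T., Kim, J.L., Ray, A., Chakrabarti, S., Herman, D., Kumar, N.: A simple analysis of a quantum-inspired algorithm for solving low-rank linear systems. arXiv:2508.13108 (2025)
\bibitem{chia} Chia, N.-H., Gily\'en, A., Li, T., Lin, H.-H., Tang, E., Wang, C.: Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. J. ACM 69(5) (2022). arXiv:1910.06151
\bibitem{duren} Duren, P.L.: Theory of $H^p$ Spaces. Academic Press (1970)
\bibitem{edelman} Edelman, A.: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. 9(4) (1988)
\bibitem{fl} Forsythe, G.E., Leibler, R.A.: Matrix inversion by a Monte Carlo method. Math. Tables Aids Comput. 4 (1950)
\bibitem{fkv} Frieze, A., Kannan, R., Vempala, S.: Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM 51(6) (2004)
\bibitem{frostig} Frostig, R., Musco, C., Musco, C., Sidford, A.: Principal component projection without principal component analysis. ICML (2016)
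\bibitem{gst} Gily\'en, A., Song, Z., Tang, E.: An improved quantum-inspired algorithm for linear regression. Quantum 6, 754 (2022)
\bibitem{gslw} Gily\'en, A., Su, Y., Low, G.H., Wiebe, N.: Quantum singular value transformation and beyond. STOC (2019). arXiv:1806.01838
\bibitem{hs} Helffer, B., Sj\"ostrand, J.: \'Equation de Schr\"odinger avec champ magn\'etique et \'equation de Harper. Lecture Notes in Physics 345, Springer (1989)
\bibitem{js} Jin, Y., Sidford, A.: Principal component projection and regression in nearly linear time through asymmetric SVRG. NeurIPS (2019)
\bibitem{lw} Lim, L.-H., Weare, J.: Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra. SIAM Review 59(3) (2017)
\bibitem{ms} Mande, N.S., Shao, C.: Lower bounds for quantum-inspired classical algorithms via communication complexity. arXiv:2402.15686 (2024)
\bibitem{pisier} Pisier, G.: Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle (1980--1981)
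\bibitem{sm} Shao, C., Montanaro, A.: Faster quantum-inspired algorithms for solving linear systems. ACM Trans. Quantum Comput. 3 (2022). arXiv:2103.10309
\bibitem{tang} Tang, E.: A quantum-inspired classical algorithm for recommendation systems. STOC (2019)
\bibitem{vershynin} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
\end{thebibliography}

\end{document}
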